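# Fixed-Time Gradient Algorithm for Vector Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient algorithm estimates $n$ parameters with $n$ integrators and uses only the present data. Raising its gain does not make it arbitrarily fast, and for a single output its non-linear versions guarantee fixed-time convergence only when $n=1$. We show that both limitations disappear for smooth regressors if the scalar adaptation gain may be briefly negative. A periodic gain, chosen in advance for a whole class of regressors, gives any exponential rate. A continuous non-linear version gives global fixed-time convergence, with any prescribed settling time and an almost linear gain from noise and parameter drift. We characterize the smooth signal families for which this is possible. For band-limited regressors the condition is ordinary persistence of excitation. Negative gains cannot be avoided.

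## I. Introduction

Consider the regression $y(t)=u^T(t)\theta$, where $u(t)\in\mathbb R^n$ and $y(t)\in\mathbb R$ are measured and $\theta\in\mathbb R^n$ is unknown. The gradient algorithm moves an estimate $\hat\theta$ along $u$ in proportion to the output error $e=u^T\hat\theta-y$. For bounded regressors it is uniformly exponentially stable exactly under Persistence of Excitation (PE) [2], [3]. A large gain does not make it fast: the worst-case rate over a PE class tends to zero as the gain grows [4].

Rueda-Escobedo and Moreno [1] sought faster convergence by replacing $e$ with a sum of signed powers of $e$. For $n=1$ they obtained fixed-time convergence. For $n>1$ they obtained asymptotic stability, and finite-time convergence for regressors that switch among orthogonal directions. They left open which signals allow more. Later finite-time results for such laws assume an injective regressor matrix [5], which excludes one output with several parameters. The established way to accelerate the vector case is to enlarge the estimator, by filters or accumulated matrices [6], [7], by regressor extension and mixing [8], [9], or by hybrid dynamics [10]. These schemes typically store an $n\times n$ matrix.

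We show that no enlargement is needed when the regressor is smooth. For every $n$, an algorithm with state $\hat\theta$ alone, following the gradient of an instantaneous cost, converges in any prescribed time from every initial condition. One design serves, for example, all band-limited regressors with given bounds on amplitude, bandwidth and excitation. It uses neither derivatives nor past values of the data. Its cost function is periodic in time and is not convex.

Several earlier ideas are related. Oscillating gains are the basis of vibrational control [11] and of work on Brockett's stabilization problem [12], [13], which concerns a given time-invariant plant. Weiss [14] nullifies states of a given discrete-time, time-varying system by memoryless output feedback. Shugart and Altschuler [15] use negative step sizes to produce a useful second-order motion in min-max optimization. Our passage from fast linear laws to a continuous periodic finite-time law adapts the shrinking time slots and cut-offs of Coron and Nguyen [16]. The new ingredient is a recursion by which one scalar gain removes the error along $u,\dot u,\ddot u,\dots$ in turn. It works for an unknown time-varying regressor, and it does almost no harm at instants where these vectors are dependent.

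## II. Motivation and Problem Statement

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced norm. For a continuous scalar function $\psi$ with $\psi(t,r,0)=0$, take the instantaneous cost

$$J(t,\hat\theta)=\int_0^{e}\psi(t,|u(t)|,s)\,ds .$$

Its gradient algorithm is

$$\dot{\hat\theta}=-\psi(t,|u|,e)\,u. \tag{1}$$

The laws of [1] correspond to $\psi=\sum_i|e|^{p_i}\operatorname{sign}e$. Dependence on $|u|$ is allowed, as in the normalized gradient algorithm.

To include perturbations, let $y=u^T\theta+d$, where $d$ is measurable, $\theta$ is Lipschitz, and $|d|,|\dot\theta|\le\nu$. The error $x=\hat\theta-\theta$ obeys

$$\dot x=-\psi(t,|u|,u^Tx-d)\,u-\dot\theta . \tag{2}$$

For $\psi=\gamma(t,|u|)e$ and $\nu=0$ this becomes

$$\dot x=-\gamma(t,|u|)\,uu^Tx, \tag{3}$$

whose transition matrix is denoted by $\Phi(t,s)$.

When $\nu=0$, the function $V=\frac12|x|^2$ satisfies $\dot V=-e\psi$. We call (1) a *descent algorithm* if $e\psi\ge0$ everywhere. This property is the basis of the usual stability proofs. Theorem 4 shows that it also limits the speed, so we give it up.

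**Definition 1.** A regressor is PE with constants $(T,\epsilon)$, both positive, if $\frac1T\int_t^{t+T}|u^T(s)\xi|\,ds\ge\epsilon$ for all $t$ and all unit vectors $\xi$. △

**Definition 2.** Let $\mathcal S$ be the set of $u\in C^n(\mathbb R,\mathbb R^n)$ with $|u^{(i)}(t)|\le1$ for all $t$ and $0\le i\le n$. Put

$$W(t)=\big|\det[\,u(t),\dot u(t),\dots,u^{(n-1)}(t)\,]\big| .$$

For $T>0$ and $0<\delta\le1$, the class $\mathcal S(T,\delta)$ consists of those $u\in\mathcal S$ for which $\max_{[t,t+T]}W\ge\delta$ for all $t$. We write $\eta=\min\{T,\delta\}$. △

The bound $1$ is a normalization: a bound $B$ is reduced to it by dividing $u$ and $y$ by $B$. The Wronskian $W$ has to be large at only one instant of each window. Elsewhere it may vanish, and so may $u$.

**Definition 3.** A non-decreasing function $\chi:[0,\infty)\to[0,\infty)$ is *almost linear* if $\chi(0)=0$ and $\chi(s)\le Cs(1+|\log s|)^C$ for some $C$ and all $s>0$. △

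Sums and compositions of almost linear functions are almost linear. Each is bounded by a multiple of $s^p+s^q$ whenever $0<p<1<q$.

## III. Main Result

We first treat corrections linear in $e$, then non-linear ones, and finally the necessity of the hypotheses. All proofs are in the Appendices.

### A. Linear Case

The gain in the next theorem depends only on $n$ and on a tuning parameter $N$. Over one period it almost annihilates the error if the Wronskian is not too small. Otherwise it barely increases the error.

**Theorem 1.** There is $D=D(n)$ with the following property. For every real $N\ge2$ there is a continuous gain $\gamma_N(t,r)$, of period $1/N$ in $t$, with $\gamma_N(0,r)=0$ and $|\gamma_N|\le N^D$. For every $u\in\mathcal S$ and every multiple $t$ of $1/N$, system (3) satisfies

$$\|\Phi(t+\tfrac1N,t)\|\le\begin{cases}1/N&\text{if }W(t)\ge1/N,\\ 1+1/N&\text{in all cases,}\end{cases} \tag{4}$$

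and $\|\Phi(s',s)\|\le N^D$ for $t\le s\le s'\le t+1/N$.

Consequently, if $u\in\mathcal S(T,\delta)$ and $N\ge8/\eta$, then for all $t\ge t_0$

$$\|\Phi(t,t_0)\|\le \exp(T)\,N^{2D}\Big(\exp(T)\,N^{-\eta N/4}\Big)^{\lfloor (t-t_0)/T\rfloor}. \tag{5}$$

△

Every exponential rate is thus attained uniformly on $\mathcal S(T,\delta)$. The gain and the overshoot grow only polynomially with the rate.

### B. Non-linear Case

The polynomial bounds allow infinitely many of these gains to be placed in one period, each acting on its own range of error sizes. This gives the central result.

**Theorem 2.** For every $T>0$ and $0<\delta\le1$ there are a continuous $\psi$, periodic in $t$, and an almost linear $\chi$ with $|\psi(t,r,e)|\le\chi(|e|)$, such that the following holds. For every $u\in\mathcal S(T,\delta)$, every perturbation bounded by $\nu\ge0$, and every $t_0$ and $x(t_0)$, system (2) has a unique forward solution. It is defined for all $t\ge t_0$ and satisfies

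$$|x(t)|\le\chi(|x(t_0)|+\nu)\qquad\text{for }t\ge t_0, \tag{6}$$

$$|x(t)|\le\chi(\nu)\qquad\text{for }t\ge t_0+T. \tag{7}$$

In particular, for $\nu=0$ the origin is globally uniformly fixed-time stable, with settling time at most $T$. △

Up to a constant factor, this correction term is no larger than the composite term $|e|^p+|e|^q$ of [1], for any $0<p<1<q$. The design does not use $\nu$.

### C. Admissible Signals and Gains

The next theorem identifies the smooth families on which every settling time can be prescribed.

**Theorem 3.** For a family $\mathcal U\subset\mathcal S$ the following are equivalent.

(i) For every $T>0$ there is $\epsilon>0$ such that all $u\in\mathcal U$ are PE with constants $(T,\epsilon)$.

(ii) For every $T>0$ there is $\delta>0$ such that $\mathcal U\subset\mathcal S(T,\delta)$.

(iii) For every $T>0$ some algorithm (1) satisfies (6) and (7) on $\mathcal U$, with an almost linear $\chi$.

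If the members of $\mathcal U$ extend analytically to a common strip around the real axis, with a common bound, these conditions are also equivalent to:

(iv) All $u\in\mathcal U$ are PE with one common pair of constants. △

The last case includes uniformly bounded signals of bounded bandwidth. For them, the condition that gives the classical algorithm exponential convergence already permits exact convergence in any prescribed time.

Neither the sign change nor the assumption on the signals can simply be dropped.

**Theorem 4.** Let $\nu=0$.

(a) For a descent algorithm, if $u\in\mathcal S$, $|u|\equiv1$ and $x(t_0)\perp u(t_0)$, then $|x(t)|\ge(1-(t-t_0))|x(t_0)|$ for $t\ge t_0$. No settling time below $1$ is possible.

(b) Let $\Omega=-\Omega^T$, $\|\Omega\|\le1$, $|u_0|=1$ and $u_\omega(t)=\exp(\omega\Omega t)u_0$. There is an absolute constant $C$ such that, for every locally integrable gain $\gamma(t)\ge0$, system (3) satisfies

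$$\max_{1/2\le\omega\le1}\|\Phi_\omega(t,0)\|\ge\exp(-Ct),\qquad t\ge0 .$$

(c) There is a family of $C^\infty$ regressors in $\mathcal S$, with common PE constants, on which no algorithm (1) converges faster than exponentially. For every $\psi$ and $x(0)$, some member admits a solution with $|x(t)|\ge(\sin\frac1{4n})^{t+1}|x(0)|$ for as long as it exists. △

If $(\Omega,u_0)$ is controllable, the regressors in (b) have constant Wronskians bounded away from zero. Theorem 1 then gives every rate on a family where non-negative gains give at most the rate $C$.

## IV. Examples

### A. Two parameters

Let $u=(\cos\omega t,\sin\omega t)^T$ with unknown $\omega\in[\frac12,1]$. A very short pulse of gain multiplies the component of $x$ along $u$ by $\mu=\exp(-\int\gamma)$ and leaves the other component unchanged. A large positive pulse is thus a projection, and a negative pulse is a stretch.

Apply three ideal pulses, $\tau$ apart: project, stretch by $\mu$, and project again. The component that survives the first projection is multiplied by

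$$\cos^2\omega\tau-\mu\sin^2\omega\tau .$$

With non-negative gains, $\mu\le1$ and this factor tends to $1$ as $\tau\to0$. With $\mu=\tau^{-2}$ it tends to $1-\omega^2\in[0,\frac34]$. A fixed fraction of the error is then removed in an arbitrarily short time, without knowledge of $\omega$. The proof of Theorem 1 nests this three-pulse pattern $n-1$ times.

### B. Three parameters

The regressor $u=(2\cos2t,\,-\cos3t,\,5\cos5t)^T$ is simulated in [1], where only asymptotic stability is guaranteed for it. It is band-limited and PE, so after scaling Theorem 3 gives fixed-time convergence with any settling time. Here $\dot u(0)=0$, so $W(0)=0$. Even this simple signal requires a design that tolerates zeros of the Wronskian.

## V. Conclusions

For smooth regressors, fixed-time estimation of a parameter vector needs no state besides the estimate and no direction besides the gradient. Arbitrarily short settling times require that the algorithm sometimes increase the error. They are attainable, robustly to noise, exactly on the families that are uniformly exciting on windows of every length.

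These are existence results. The exponent $D(n)$ given by the proof grows very quickly with $n$, and the constants in $\chi$ are large, so the design is not proposed as a practical replacement for filter-based estimators. The regressor is assumed to be measured exactly and to remain in its class, which need not hold in a feedback loop. The best possible $D(n)$ remains open.

## Appendix I. Persistent Excitation and the Moving Frame

Let $u\in\mathcal S$ and $\Pi_0=I$. For $1\le k\le n$, let $\Pi_k(t)$ be the orthogonal projector onto $\{u,\dots,u^{(k-1)}\}^\perp$, and put

$$r_k=|\Pi_{k-1}u^{(k-1)}|\le1,\qquad \Delta_k=r_1\cdots r_k=|u\wedge\dots\wedge u^{(k-1)}| .$$

Then $\Delta_k\le r_k$ and $1\ge\Delta_1\ge\dots\ge\Delta_n=W$. When the wedge product is differentiated, only the term containing $u^{(k)}$ survives. Hence every $\Delta_k$ is $1$-Lipschitz.

Where $\Delta_k>0$, define

$$v_k=\Pi_{k-1}u^{(k-1)}/r_k,\qquad w_k=\Pi_ku^{(k)}/r_k .$$

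Thus $\Pi_{k-1}=\Pi_k+v_kv_k^T$ and $|w_k|\le1/\Delta_k$. The Frenet formulas read

$$\dot v_k=w_k-\frac{r_k}{r_{k-1}}v_{k-1},\qquad \dot\Pi_k=-w_kv_k^T-v_kw_k^T, \tag{8}$$

where the term in $v_{k-1}$ is absent for $k=1$. Since $r_k=\Delta_k/\Delta_{k-1}$, with $\Delta_0=1$, we have $|\dot r_k/r_k|\le2/\Delta_k$. For $k<n$, differentiating $w_k$ then gives $|\dot w_k|\le4/\Delta_k^2$. Therefore

$$\|\dot\Pi_k\|\le\frac1{\Delta_k},\qquad|\dot v_k|\le\frac2{\Delta_k},\qquad \|\ddot\Pi_k\|\le\frac{12}{\Delta_k^2}\quad(\text{the last for }k<n). \tag{9}$$

Define $\sigma_k=r_k^2\prod_{i<k}r_i^{2^{k-i}}$. Where $\Delta_k>0$, the derivative $\dot\sigma_k$ is bounded by a constant times $1/\Delta_k$, and

$$\Delta_k^{2^k}\le\sigma_k\le\Delta_k^2,\qquad \sigma_{k+1}=\sigma_k^2|w_k|^2\quad(\text{the last for }k<n). \tag{10}$$

**Proposition 1.** If $u\in\mathcal S(T,\delta)$, every closed interval of length $T$ contains an interval of length $\eta/2$ on which $W\ge\delta/2$.

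*Proof.* Start at a point where $W\ge\delta$, move towards the farther endpoint, and use that $W$ is $1$-Lipschitz. ∎

The following fact is classical.

**Proposition 2.** If $u\in C^{n-1}$ and $W\equiv0$ on an interval, then $\xi^Tu\equiv0$ on a subinterval, for some unit vector $\xi$.

*Proof.* We may assume $u\not\equiv0$. Let $k<n$ be the largest index with $\Delta_k\not\equiv0$. On a subinterval where $\Delta_k>0$, we have $u^{(k)}=\sum_{i<k}\alpha_i(t)u^{(i)}$ with continuous $\alpha_i$. Choose $\xi$ orthogonal to $u,\dots,u^{(k-1)}$ at one point of it. Then $\xi^Tu$ solves a homogeneous linear differential equation with zero initial data. ∎

## Appendix II. Proof of Theorems 1 to 4

### A. Proof of Theorem 1

A *schedule* of length $\ell$ is a continuous function $\gamma:[0,\ell]\times[0,1]\to\mathbb R$ that vanishes at times $0$ and $\ell$. It can be applied in (3) from any starting time, since $\mathcal S$ is invariant under time shifts. We write $\Phi$ for its transition matrix from start to end.

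The *cost* of a schedule is the least common bound, over all $u\in\mathcal S$, for $|\gamma|$ and for the norms of the forward transition matrices on all subintervals. Schedules can be concatenated. Padding with zero gain changes neither $\Phi$ nor the cost.

Where $\Delta_k>0$, put

$$Q_k(c)=\Pi_k+(1-c\sigma_k)^2v_kv_k^T=(\Pi_{k-1}-c\sigma_kv_kv_k^T)^2 .$$

We prove two statements for $k=1,\dots,n$. Each asserts that, for every $N\ge2$, there is a schedule of length $1/N$ and cost at most $N^D$ with the stated properties for all $u\in\mathcal S$. The exponent $D$ depends only on $n$ and $k$. The quantities $\Delta_k,\Pi_k,Q_k$ are evaluated at the starting time.

- **($A_k$)** For each given $c\in[1,N]$, the schedule can be chosen so that $\|\Phi-Q_k(c)\|\le1/N$ if $\Delta_k\ge1/N$, and $\|\Phi\|\le1+1/N$ if $c\Delta_k^2\le2$.
- **($P_k$)** The schedule can be chosen so that $\|\Phi-\Pi_k\|\le1/N$ if $\Delta_k\ge1/N$, and $\|\Phi\|\le1+1/N$ always.

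We write $X\lesssim Y$ for $X\le N^CY$, with $C$ depending only on $n$. The auxiliary numbers $\tau$ and $1/M$ below are powers of $1/N$. Their exponents are chosen last, depending only on $n$, and $C$ never depends on them. A quantity that is $\lesssim\sqrt\tau$ or $\lesssim1/M$ can therefore be made smaller than $1/(2N)$.

**Step 1: ($A_1$) holds.** For $0\le s\le1$ let

$$m(s)=(1-cs)^2+\frac{s}{2N},\qquad \lambda(s)=\frac{\log m(s)}{s}=\int_0^1\frac{m'}{m}(zs)\,dz .$$

Considering $cs\le\frac12$ and $cs>\frac12$ separately gives $m\ge1/(4N^2)$. Also $m\le2N^2$. Hence $|\lambda|,|\lambda'|\lesssim1$. With $\beta(z)=6z(1-z)$, take

$$\gamma(t,r)=-\tau^{-1}\beta(t/\tau)\,\lambda(r^2),\qquad0\le t\le\tau .$$

Suppose first that $u$ is frozen at its starting value. The full transition matrix is then $\Pi_1+m(\sigma_1)v_1v_1^T$, which is within $1/(2N)$ of $Q_1(c)$. It is $I$ if $u=0$. All partial transition matrices have norm at most $2N^2$.

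The true coefficient matrix of (3) differs from the frozen one by $\lesssim\tau$ in $L^1$. By Gronwall's inequality, for small $\tau$ all the transition matrices differ by $\lesssim\tau$, hence by at most $1/(2N)$. Finally, $\|Q_1(c)\|\le1$ when $c\Delta_1^2\le2$. Both assertions follow, and the cost is polynomial in $N$.

**Step 2: ($A_k$) implies ($P_k$).** Let $L=\lceil N^{2^k+1}\rceil$ and $M\ge2NL$. Concatenate $L$ copies of the ($A_k$) schedule with $c=1$ and with $M$ in place of $N$. The total length is at most $1/(2N)$.

Since $\Delta_k\le1$, every copy has norm at most $1+1/M$. Any product of consecutive copies thus has norm at most $\exp(L/M)\le1+1/N$. In particular, the cost is at most $2M^{2D}$.

Suppose $\Delta_k\ge1/N$ at the start. Then $\Delta_k\ge1/(2N)$ throughout. By ($A_k$) and the derivative bounds of Appendix I, each factor differs by $\lesssim1/M$ from the initial value of $Q_k(1)$. Telescoping gives $\|\Phi-Q_k(1)^L\|\lesssim1/M$. By (10),

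$$\|Q_k(1)^L-\Pi_k\|=(1-\sigma_k)^{2L}\le\exp(-2N)\le\frac1{2N}.$$

This proves ($P_k$).

**Step 3: ($A_k$) and ($P_k$) imply ($A_{k+1}$), for $k<n$.** Given $N$ and $c$, set

$$c'=\sqrt c/\tau,\qquad M=\tau^{-3},$$

so that $1\le c'\le M$ for small $\tau$. Form a *block* of length $3\tau$ from three schedules, all with $M$ in place of $N$:

1. ($P_k$), started at $t-\tau$;
2. ($A_k$) with parameter $c'$, started at $t$;
3. ($P_k$), started at $t+\tau$.

The gain is zero between them. Let $H$ be the transition matrix of the block and let $\Delta=\Delta_k(t)$.

*Case 1: $c'\Delta^2\le2$.* All three factors have norm at most $1+1/M$, so $\|H\|\le1+7\tau$.

*Case 2: $c'\Delta^2>2$.* We claim that

$$\|H-G(t)\|\lesssim\sqrt\tau,\qquad\text{where }G=\Pi_k-c\,\sigma_k^2w_kw_k^T. \tag{11}$$

Here $1/\Delta\lesssim\tau^{-1/2}$. For small $\tau$ we thus have $\Delta\ge2\tau$, and $\Delta_k\ge\Delta/2\ge1/M$ on $[t-\tau,t+\tau]$. So all three approximation statements apply.

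Write $\Pi,v,w,\sigma$ for the level-$k$ quantities at time $t$, and put $\Pi^\pm=\Pi_k(t\pm\tau)$ and $\mu=(1-c'\sigma)^2$. By (10), $|1-c'\sigma|\le\max\{1,c'\sigma\}\le c'\Delta^2$. Therefore

$$\mu\le N\Delta^4/\tau^2 . \tag{12}$$

The middle factor has norm $\lesssim\tau^{-2}$, the outer factors have norm at most $2$, and each factor is approximated within $\tau^3$. Hence

$$\|H-\Pi^+(\Pi+\mu vv^T)\Pi^-\|\lesssim\tau .$$

Taylor's formula, with (8) and (9), gives

$$\Pi^\pm=\Pi+O(\tau/\Delta),\qquad \Pi^\pm v=\mp\tau w+O(\tau^2/\Delta^2),$$

with absolute constants. Since $|w|\le1/\Delta$,

$$\Pi^+(\Pi+\mu vv^T)\Pi^-=\Pi-\mu\tau^2ww^T+O\big(\tau/\Delta+\mu\tau^3/\Delta^3\big).$$

In the remainder, $\tau/\Delta\lesssim\sqrt\tau$, and $\mu\tau^3/\Delta^3\le N\tau$ by (12). Finally, $\mu\tau^2=(\tau-\sqrt c\,\sigma)^2$, so

$$|\mu\tau^2-c\sigma^2|\,|w|^2\le\frac{\tau^2+2\tau\sqrt N\Delta^2}{\Delta^2}\lesssim\tau .$$

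This proves (11).

The vector $w_k$ lies in the range of $\Pi_k$. By (10), the symmetric matrix $G$ has its eigenvalues in $\{0,\,1,\,1-c\sigma_{k+1}\}$, and $G^2=Q_{k+1}(c)$ where $\Delta_{k+1}>0$.

The schedule for ($A_{k+1}$) consists of two consecutive blocks. Before padding its length is $6\tau\le1/(2N)$, and its cost is at most $M^{6D}$. We check the two assertions.

If $c\Delta_{k+1}^2\le2$ at the start, then $c\sigma_{k+1}\le2+12N\tau$ during both blocks. Thus $\|G\|\le1+12N\tau$ wherever Case 2 applies. In either case each block satisfies $\|H\|-1\lesssim\sqrt\tau$, and so $\|\Phi\|\le1+1/N$.

If $\Delta_{k+1}\ge1/N$ at the start, then $\Delta_k\ge\Delta_{k+1}\ge1/(2N)$ during both blocks. Since $c'\ge1/\tau$, both blocks fall under Case 2. Moreover $\|G\|,\|\dot G\|\lesssim1$ on this interval. By (11), $\Phi$ differs by $\lesssim\sqrt\tau$ from the initial value of $G^2=Q_{k+1}(c)$. This proves ($A_{k+1}$).

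**Step 4: conclusion.** By induction ($P_n$) holds, and $\Pi_n=0$ where $W>0$. The periodic extension of this schedule is $\gamma_N$. It satisfies (4) and the stated polynomial bounds.

For (5), let $q=\lfloor(t-t_0)/T\rfloor$. By Proposition 1, each of $q$ consecutive windows of length $T$ contains at least $\eta N/2-2\ge\eta N/4$ whole periods on which $W\ge\delta/2\ge1/N$. Each such period contributes a factor at most $1/N$. The other whole periods together contribute at most $\exp(t-t_0)\le\exp((q+1)T)$. The incomplete periods at the two ends contribute at most $N^{2D}$. ∎

### B. Proof of Theorem 2

**Construction.** For $j\in\mathbb Z$ set

$$N_j=\frac{16(1+j^2)}{\eta},\qquad t_j'=\sum_{i<j}\frac1{N_i},\qquad h=\sum_{i\in\mathbb Z}\frac1{N_i}<\frac\eta4 .$$

The *slots* $[t_j',t_{j+1}']$ fill $(0,h)$. Put

$$K_j=N_j^D,\qquad \rho_j=2^{-j},\qquad a_j=\frac{\rho_j}{12K_j^2},\qquad b_j=2K_j\rho_j,$$

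and let $\phi_j$ be a dead zone followed by a saturation:

$$\phi_j(e)=\operatorname{sign}(e)\,\min\big\{\max\{|e|-a_j,0\},\,b_j\big\}.$$

On slot $j$ define

$$\psi(t,r,e)=\gamma_{N_j}(t-t_j',r)\,\phi_j(e). \tag{13}$$

Set $\psi=0$ at $t=0$ and extend with period $h$.

**Continuity and solutions.** The gains vanish at the ends of the slots. As $t\uparrow h$, we have $|\psi|\le K_jb_j\to0$. As $t\downarrow0$, we have $a_j\to\infty$, so $\psi$ vanishes for bounded $e$ and small $t$. Hence $\psi$ is continuous.

On each slot the right side of (2) is bounded and Lipschitz in $x$. Just after the start of a period, every solution obeys $\dot x=-\dot\theta$. Just before the end of a period its speed is bounded, so it has a limit. Forward solutions therefore exist globally and are unique.

**Growth.** For $s>0$ define

$$j(s)=\min\{j:a_j<s\},\qquad\chi_0(s)=\sum_{j\ge j(s)}K_jb_j,$$

and let $\chi_0(0)=0$. This function is non-decreasing.

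We have $a_{j(s)}<s\le a_{j(s)-1}$ and $\log a_j=-j\log2+O(\log(2+|j|))$. Hence $|j(s)|\le C(1+|\log s|)$, where constants may now depend on $n$, $T$ and $\delta$. Summing the series gives $\chi_0(s)\le C(1+|j(s)|)^{8D}a_{j(s)}$, so $\chi_0$ is almost linear.

If $\psi\ne0$ in slot $j$, then $j\ge j(|e|)$. Therefore $|\psi|\le\chi_0(|e|)$.

**Arbitrary periods.** Let $t_0\le t$ lie in one period, and put $s=|x(t_0)|+2\nu$. If $s=0$ the solution is zero.

Otherwise, along the uncorrected motion $\dot x=-\dot\theta$ we have $|e|\le s$, because $h<1$. By uniqueness, the correction is inactive in all slots with $j<j(s)$. In the remaining slots it moves $x$ by at most $\chi_0(s)$. Thus $|x(t)|\le s+\chi_0(s)$.

An interval of length $T$ is covered by at most $T/h+2$ periods. Iterating the last bound yields an almost linear $\chi_1$ such that

$$|x(t)|\le\chi_1(|x(t_0)|+\nu),\qquad t_0\le t\le t_0+T. \tag{14}$$

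**Good periods.** Call a period *good* if $W\ge\delta/2$ throughout it. By Proposition 1 and $h<\eta/4$, every interval of length $T$ contains a good period. Consider one, shifted to $[0,h]$. We claim that

$$|x(t_j')|\le\rho_j\ \text{ and }\ \nu\le a_j\quad\Longrightarrow\quad|x(t_{j+1}')|\le\rho_{j+1}. \tag{15}$$

As long as $|x|\le\frac32K_j\rho_j$ in slot $j$, we have $|e|\le b_j$, and hence $|\phi_j(e)-u^Tx|\le2a_j$. Then (2) is the linear system (3), with gain $\gamma_{N_j}$, plus an input of norm at most $3K_ja_j$. Theorem 1 and variation of constants give

$$|x(t)-\Phi(t,t_j')x(t_j')|\le3K_j^2a_j=\rho_j/4 .$$

It follows that $|x(t)|\le K_j\rho_j+\rho_j/4<\frac32K_j\rho_j$, so the estimate persists through the slot. Since $W\ge\delta/2\ge1/N_j$, (4) gives

$$|x(t_{j+1}')|\le\rho_j/N_j+\rho_j/4\le\rho_{j+1}.$$

This proves (15).

The solution is bounded near the start of the period, whereas $\rho_j\to\infty$ as $j\to-\infty$. So $|x(t_j')|\le\rho_j$ for all sufficiently negative $j$, whatever the initial error.

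If $\nu=0$, (15) applies to every later slot and $x(h)=0$. If $\nu>0$, it applies to all later slots with $j<j(\nu)$, and gives $|x(t'_{j(\nu)})|\le\rho_{j(\nu)}\le\chi_0(\nu)$. The rest of the period adds at most $\chi_0(\nu)+\nu$. In both cases

$$|x(h)|\le2\chi_0(\nu)+\nu .$$

For $t\ge t_0+T$, apply (14) from the end of a good period contained in $[t-T,t]$. This gives $|x(t)|\le\chi_1(2\chi_0(\nu)+2\nu)$. Together with (14), it proves (6) and (7) with

$$\chi(s)=\chi_0(s)+\chi_1(2\chi_0(s)+2s).\qquad∎$$

### C. Proof of Theorem 3

Theorem 2 shows that (ii) implies (iii).

Assume (iii), and suppose that (i) fails for some $T$. There are then $u_i\in\mathcal U$, times $s_i$ and unit vectors $\xi_i$ with $\int_{s_i}^{s_i+T}|u_i^T\xi_i|\to0$. The integrands are $1$-Lipschitz, so their maxima $\nu_i$ on these intervals also tend to zero. With constant $\theta$ and noise $d=u_i^T\xi_i$ on $[s_i,s_i+T]$, the constant $x=\xi_i$ solves (2) there. Now (7) gives $1\le\chi(\nu_i)\to0$, a contradiction. So (iii) implies (i).

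Next suppose that (ii) fails for some $T$. There are then time shifts of members of $\mathcal U$ with $\max_{[0,T]}W\to0$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^{n-1}$ on compact sets to a function $u$ with $W\equiv0$ on $[0,T]$. By Proposition 2, $\xi^Tu$ vanishes on an interval for some unit vector $\xi$. Common PE constants pass to the limit, so (i) fails for windows of that length. Thus (i) implies (ii).

In the analytic case, Montel's theorem shows that this limit $u$ is analytic. Then $\xi^Tu$ vanishes on all of $\mathbb R$, so (iv) fails as well. Hence (iv) implies (ii). Clearly (i) implies (iv). ∎

### D. Proof of Theorem 4

(a) Let $\Pi=I-uu^T$. Then $\Pi\dot x=0$ and $\|\dot\Pi\|=|\dot u|\le1$. For a descent algorithm $|x|$ is non-increasing, so $|\frac{d}{dt}(\Pi x)|\le|x(t_0)|$. The claim follows from $|x|\ge|\Pi x|$ and $\Pi(t_0)x(t_0)=x(t_0)$.

(b) The orthogonal change of variables $z=\exp(-\omega\Omega t)x$ turns (3) into

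$$\dot z=-(\omega\Omega+\gamma(t)u_0u_0^T)z .$$

Its transition matrix $Z(t,\omega)$ from time $0$ is entire in $\omega$. Hence $f(\omega)=\log\|Z(t,\omega)\|$ is continuous and subharmonic.

For complex $\omega$, the condition $\gamma\ge0$ gives $\frac d{dt}|z|^2\le2|\operatorname{Im}\omega|\,|z|^2$. So $f\le2t$ on $|\omega|\le2$. Also $f(0)=0$, because $Z(t,0)$ is a contraction that fixes $u_0^\perp$.

Consider the disc $|\omega|<2$ slit along $[\frac12,1]$, and let $\kappa>0$ be the harmonic measure of the slit seen from $0$. A subharmonic function that is continuous up to the boundary is at most the average of its boundary values with respect to harmonic measure [17]. Therefore

$$0=f(0)\le\kappa\max_{[1/2,1]}f+2t .$$

This is the claim, with $C=2/\kappa$.

(c) Fix a non-zero function $\beta\ge0$ in $C^\infty$, supported in $(0,1)$, with $|\beta^{(i)}|\le1$ for $0\le i\le n$. On $[j,j+1]$ let $u(t)=\beta(t-j)f_j$. Here $f_j$ is either the coordinate vector of index $j$ modulo $n$, or a fixed unit vector at angle $1/(2n)$ from it. The family consists of all such choices.

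Any $n$ consecutive vectors $f_j$ form a matrix within $\frac12$ of a permutation matrix. The family therefore has common PE constants, with $T=n+1$.

For every algorithm (1), $x(t)-x(j)$ is parallel to $f_j$ on $[j,j+1]$. Given $x(j)\neq0$, one of the two admissible lines makes an angle of at least $1/(4n)$ with the line of $x(j)$. Choosing it gives $|x(t)|\ge\sin(\frac1{4n})|x(j)|$ on that interval. Induction on $j$ completes the proof. ∎
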